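# A Hub Theorem for Multifaceted Influence on Undirected Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Users often adopt a campaign only after several of its pieces have reached them through independent cascades. Choosing promoters for these pieces is the Optimal Influential Pieces Assignment ($\mathcal{OIPA}$) problem. It is not submodular and is hard to approximate, because promoters can be valuable together while being worthless apart.**

We show that, on undirected networks, this synergy is largely dispensable among pieces of the same topic. Our main result is an inequality that holds on every undirected graph. Any seed set $S$ can be replaced by a random set of hubs, of expected size at most $|S|$, such that each user's *squared* probability of being reached from $S$ is matched by a *single* hub. The match holds in expectation, up to a factor polynomial in $\eta$, after edge rates are raised by a factor $1+\eta$. The inequality fails for every exponent below two. Consequently, when all users are eligible promoters and a fixed number of pieces share one topic, a greedy algorithm attains a constant fraction of the optimum of a slightly damped network, for every nondecreasing adoption curve. After a random perturbation of the overall virality, it is a polylogarithmic approximation to the true optimum. Under the Small-Set Expansion Hypothesis, no constant factor is possible with directed edges, two topics, a prescribed promoter pool, or no damping.

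## I. Introduction

Influence Maximization (IM) asks for $k$ promoters who spread one message to as many users as possible. Its objective is submodular, so greedy selection gives a constant-factor approximation [13].

However, one message is often not enough. A viewer may subscribe to a channel only after seeing several of its videos. Li, Fan, Ovchinnikov and Karras [15] captured this in the $\mathcal{OIPA}$ problem, where $\ell$ pieces spread independently and adoption is a logistic function of the number of pieces received. They ruled out constant-factor approximation in general. They then gave a branch-and-bound method with no polynomial bound on its running time, and suggested regaining tractability by making the adoption model submodular.

In this paper, we keep the adoption curve arbitrary and obtain tractability from the network. The obstacle in $\mathcal{OIPA}$ is a user who hears one piece from promoter $a$ and another from promoter $b$. On an undirected network, if the two pieces have the same topic, that user almost connects $a$ to $b$. As edge probabilities grow, the clusters of $k$ promoters can merge only $k-1$ times. This limits the synergy among the promoters, and we turn it into a guarantee for each individual user.

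We summarize our contributions as follows. Here $\tau_\lambda(v,S)$ is the probability that a cascade from $S$ reaches $v$ when all edge rates are multiplied by $\lambda$.

- We prove a *hub theorem* (Theorem 1). For every undirected network, seed set $S$ and $\eta\in(0,1]$, there is a random set $Z$ with $\mathbb E|Z|\le|S|$ such that, for all users $v$,
$$\mathbb E\Big[\max_{z\in Z}\tau_{1+\eta}(v,z)^2\Big]\ \ge\ \Omega(\eta^{36})\,\tau_1(v,S)^2 .$$
The bound does not depend on the size or the degrees of the network. It is false without the squares, so it has no analogue in classical IM.
- We give a greedy algorithm for $\mathcal{OIPA}$ on undirected networks in which all users are eligible (Theorem 3). For fixed $\ell$ and $d$ distinct topic vectors, it obtains an $\Omega(\eta^{18\ell}k^{1-d})$ fraction of the optimum of the network damped by $1-\eta$. For one topic and fixed $\eta$, this is a constant that does not depend on the adoption curve, even if the curve is a hard threshold.
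- In the same setting, we remove the damping by smoothing one scalar (Theorem 4). For most values of the virality and one topic, the algorithm is a polylogarithmic approximation to the true optimum.
- Under the Small-Set Expansion Hypothesis, we show that a constant factor needs undirectedness, a common topic, free choice of promoters, and damping (Theorem 2).

Our results are theoretical, and we have not optimized the exponents.

Section II reviews related work, and Section III gives the definitions. Section IV proves the hub theorem and the hardness results. Section V presents the algorithm, and Section VI concludes.

## II. Related Work

We review work on multi-piece IM, undirected IM and percolation.

**Multi-piece IM:** The clique reduction of [15] uses $n$ pieces on $n$ topics and a directed network. Shan et al. [20] study repeated independent cascades with an adoption threshold, and prove $n^{1-\varepsilon}$ hardness on directed networks. Becker et al. [5] select tuples of seeds greedily, with a ratio of order $k^{1-t}$ when users lack $t$ campaigns. Constant factors are known for concave responses [4]. They are also known when all items travel over the *same* live edges, where one can give all items to the same seeds [3], [5]. Our algorithm uses this bundling idea, and what we add is a proof that it works for *independent* cascades. If complementarity governs forwarding as well, polynomial hardness appears [18].

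**Undirected IM:** Khanna and Lucier [14] show that greedy beats $1-1/e$ for independent cascades on undirected networks. There is no such constant gain for linear thresholds [19]. These results concern submodular objectives. We know of no earlier constant-factor guarantee for threshold adoption over independent cascades on general undirected networks, with or without damping.

**Percolation:** We use several classical ideas. Aizenman and Barsky [1] use a random "ghost" set and bound double connections beyond a pivotal edge. Sprinkling along disjoint paths appears in [2]. Counting component merges underlies the sampling lemma of [12] and the argument of [6]. Hutchcroft [10] converts large clusters into point-to-point connections on transitive graphs. Our inequality needs no symmetry, and it remains multiplicative when connection probabilities are arbitrarily small.

## III. Preliminaries

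We introduce the influence model (Section III-A), the problem (Section III-B) and our probabilistic tools (Section III-C). Table I lists the main notation.

TABLE I: Frequently used notation

| Symbol | Meaning |
|---|---|
| $G(V,E)$, $n$ | the network and its number of users |
| $\ell$, $d$, $k$ | the numbers of pieces, distinct topic vectors and assignments |
| $\varphi$ | the adoption curve |
| $\lambda$, $w_e$ | the virality and the rate of edge $e$ |
| $C(v)$, $C(S)$ | the vertices connected to $v$, or to $S$ |
| $\tau_\lambda(v,S)$ | the probability that $v$ is connected to $S$ |
| $\sigma_\lambda$, $OPT_\lambda$ | the adoption utility and its optimum at virality $\lambda$ |

### A. Topic-aware Influence Model

As in [15], piece $j$ has a topic vector $\mathbf t_j$ and crosses edge $e$ with probability $p=\mathbf t_j\cdot\mathbf p(e)$, where $\mathbf p(e)$ lists the influence probabilities of $e$ by topic. Pieces spread independently under the independent cascade model. Unless stated otherwise, the network is *undirected*: each edge has the same probability in both directions.

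Write $p=1-\exp(-w_e)$ and call $w_e$ the *rate* of $e$ for that piece. At *virality* $\lambda>0$, the probability becomes $p_e=1-\exp(-\lambda w_e)$. The given network has virality $1$. Damping it to virality $1-\eta$ leaves every probability at least $1-\eta$ times its original value.

An undirected cascade is equivalent to bond percolation. Each edge is *open* independently with probability $p_e$, and the piece reaches the users joined to a seed by an open path. We write $\mathbb P_\lambda$ for this law, $v\leftrightarrow S$ for connection, and $\tau_\lambda(v,S)=\mathbb P_\lambda(v\leftrightarrow S)$. The connected components of the open edges are called *clusters*.

### B. Problem Definition

An *adoption curve* is a nondecreasing function $\varphi:\{0,\dots,\ell\}\to[0,1]$ with $\varphi(0)=0$. Examples are hard thresholds and the logistic curve of [15], $\varphi(i)=1/(1+\exp(\alpha-\beta i))$ for $i\ge1$. A *plan* $\bar{\mathcal S}=(S_1,\dots,S_\ell)$ gives piece $j$ to the promoters in $S_j$. Its *adoption utility* is
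$$\sigma_\lambda(\bar{\mathcal S})=\sum_{v\in V}\mathbb E_\lambda\big[\varphi(\text{number of pieces reaching }v)\big].$$

**Definition 1** ($\mathcal{OIPA}$). *Given the network, the pieces, the curve $\varphi$ and a budget $k$, find a plan with $\sum_j|S_j|\le k$ that maximizes $\sigma_1$. The maximum of $\sigma_\lambda$ over such plans is denoted by $OPT_\lambda$. Unless stated otherwise, every user is an eligible promoter.*

**Example 1.** *Join each of $s$ sources to each of $s^3$ other users with probability $1/(8s^2)$. Let two pieces have the same topic, and let adoption require both. If all sources get both pieces, each other user receives a given piece with probability $\Theta(1/s)$. Thus $\Theta(s)$ of these users adopt in expectation, and nearly all of them hear the two pieces from different sources. This synergy is worth only as much as the sources' own adoption, up to a constant. Adding many more users would increase its value, but would also connect the sources to one another.*

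### C. Percolation Tools

We use the following standard facts [9].

- *Harris inequality.* Increasing events are positively correlated. In particular, $\tau_\lambda(v,z)\ge\tau_\lambda(v,u)\tau_\lambda(u,z)$.
- *BK inequality.* Increasing events *occur disjointly* if they are witnessed by disjoint sets of open edges. The probability of this is at most the product of their probabilities.
- *Russo's formula.* For a function $f$ of the open edge set $\omega$, we have $\frac{d}{d\lambda}\mathbb E_\lambda f=\sum_e w_e\,\mathbb E_\lambda[f(\omega\cup\{e\})-f(\omega)]$.
- *Exploration.* Given $C(S)=K$, the edges that do not touch $K$ keep their original product law.
- *Sprinkling.* The union of independent samples from $\mathbb P_\lambda$ and $\mathbb P_\delta$ has law $\mathbb P_{\lambda+\delta}$.

By concavity, for $W\ge 0$ and $0<\delta\le1\le\lambda\le2$,
$$1-\exp(-\delta W)\ \ge\ \tfrac\delta2\big(1-\exp(-\lambda W)\big).\tag{1}$$

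When analyzing one topic, we contract edges of probability $1$ and split the others into parallel edges of rate at most $1/2$. This preserves all connection probabilities. Opening a closed edge $e$ multiplies the probability of a configuration by the odds of $e$, which satisfy
$$\bar p_e:=\frac{p_e}{1-p_e}=\exp(\lambda w_e)-1\le 4w_e\qquad(\lambda\le2).\tag{2}$$

## IV. Problem Analysis

We first prove the hub theorem (Section IV-A). We then study the limits of approximability (Section IV-B).

### A. Properties of Undirected Cascades

Fix one topic and a nonempty seed set $S$. We construct two kinds of hubs. The first kind serves vertices that are likely to be connected to $S$ (Lemma 2). The second kind sits where two independent routes to $S$ part for the last time (Lemmas 3–5).

We begin by showing that a vertex which is likely to hit the cluster of $v$ in an independent cascade is likely to join that cluster after sprinkling.

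**Lemma 1.** *For $0<\delta\le1\le\lambda\le2$ and all vertices $v,x$,*
$$\tau_{\lambda+\delta}(v,x)\ \ge\ \tfrac\delta2\,\mathbb E_\lambda\big[\tau_\lambda(x,C(v))\big].$$

*Proof.* Condition on $C(v)=K$. The case $x\in K$ is trivial. Otherwise, let $W$ be the total rate of the edges between $K$ and the cluster of $x$ in $G-K$. Then $\tau_\lambda(x,K)=\mathbb E[1-\exp(-\lambda W)]$, while sprinkling joins $x$ to $K$ with probability at least $\mathbb E[1-\exp(-\delta W)]$. Apply (1). □

**Hubs for likely connections.** The vertices that are often reached from $S$ can be covered by few hubs.

**Lemma 2.** *Let $1\le\lambda_0<\lambda_0+\delta\le2$ and $0<r\le1$, and put $\Gamma=\{u:\tau_{\lambda_0}(u,S)\ge r\}$. There is a set $N$ of size $O(\delta^{-2}r^{-9}|S|)$ such that every $u\in\Gamma$ has some $z\in N$ with $\tau_{\lambda_0+\delta}(u,z)\ge r^2/2$.*

*Proof.* Let $N$ be a maximal subset of $\Gamma$ whose distinct points satisfy $\tau_{\lambda_0+\delta}(z,z')<r^2/2$. Maximality gives the covering property. Let $M$ be the least power of two that is at least $10^7\delta^{-2}r^{-6}$. Suppose, for a contradiction, that $|N|\ge16M|S|/r^3$. For a vertex set $K$, write $\|K\|=|K\cap N|$.

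*Step 1: many pairs are split.* Fix $\lambda\in[\lambda_0,\lambda_0+\delta]$, and draw $\omega,\omega'$ independently from $\mathbb P_\lambda$. In each cluster of $\omega'$, pair all but at most one of the points of $N$ by edge-disjoint open paths. This is possible because a pairing of minimum total path length has edge-disjoint paths. The expected number of pairs is at least $(r|N|-|S|)/2\ge r|N|/4$.

From now on, clusters refer to $\omega$. By the Harris inequality, the two points of a pair lie in distinct clusters that both meet $S$ with probability at least $r^2-r^2/2$. The clusters that meet $S$ and have $\|K\|<M$ touch at most $M|S|$ pairs.

Say that a pair $\{z,z'\}$ is *split at scale $s$*, for $s$ a power of two, if its points can be named so that
$$C(z)\ne C(z'),\qquad s\le\|C(z)\|<2s,\qquad \|C(z)\|\le\|C(z')\|.$$
Let $Y_s(\lambda)$ be the expected number of such pairs. Then
$$\sum_{s\ge M}Y_s(\lambda)\ \ge\ r^3|N|/8-M|S|\ \ge\ r^3|N|/16.\tag{3}$$

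*Step 2: split pairs force growth.* Fix $s\ge M$. Put each point of $N$ into a set $X$ independently with probability $1-\exp(-1/s)$, and let $F_s(\lambda)=\mathbb E_\lambda\|C(X)\|$. We claim that
$$F_s(\lambda+2/\sqrt s)-F_s(\lambda)\ \ge\ Y_s(\lambda)/24.\tag{4}$$

Fix $z\in N$. Condition on $X$, $C(z)=K$ and $C(X)=K'$, where $K\cap K'=\emptyset$ and $\|K\|\ge s$. Let $y\le\|K\|$ be the number of pairs with one point in $K$ and the other in $K'$.

To bound the conditional probability that sprinkling by $2/\sqrt s$ joins $K$ to $K'$, we may realize the edges not touching $K\cup K'$ by their states in $\omega'$. By (1), sprinkling on the edges leaving $K$ or $K'$ dominates retaining each $\omega'$-open such edge independently with probability $1/\sqrt s$. Each of the $y$ edge-disjoint paths contains a subpath from $K$ to $K'$ with interior outside $K\cup K'$. This subpath needs at most two retained edges. So the conditional probability is at least
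$$\mathbb E\big[1-(1-1/s)^y\big]\ \ge\ \mathbb E\big[y/(2\|K\|)\big].$$

Summing over $z$ cancels the denominator $\|K\|$. Hence the left side of (4) is at least half the expected number of pairs with one point in $C(X)$ and the other in a cluster $K$ that avoids $X$ and has $\|K\|\ge s$. A pair split at scale $s$ has this property with probability at least $e^{-2}(1-e^{-1})>1/12$ over $X$. This proves (4).

*Step 3: integration.* The function $F_s$ is nondecreasing with values in $[0,|N|]$. So the left side of (4) integrates over $\lambda\in[\lambda_0,\lambda_0+\delta]$ to at most $2|N|/\sqrt s$. Together with (3), this gives
$$\delta r^3/16\ \le\ 48\sum_{s\ge M}s^{-1/2}\ \le\ 164/\sqrt M,$$
where the sum is over powers of two. This contradicts the choice of $M$. □

**Blocks of an unlikely connection.** Fix $\lambda\in[1,2]$, an integer $L\ge1$ and a user $v$. When $v\leftrightarrow S$, call an open edge *pivotal* if closing it destroys this connection. All open paths from $v$ to $S$ cross the pivotal edges in the same order and direction. Write these edges as
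$$e_i=(x_{i-1},u_i),\quad i=1,\dots,m,\qquad\text{and put } u_0=v,\quad x_m=u_m.$$

Deleting them cuts $C(v)$ into *blocks* $D_0,\dots,D_m$, with $u_i,x_i\in D_i$. Only $D_m$ meets $S$. By Menger's theorem, $D_i$ contains two edge-disjoint open paths from $u_i$ to $x_i$ if $i<m$, and from $u_m$ to $S$ if $i=m$. These paths may be trivial.

The next lemma says that, however unlikely the connection is, its blocks rarely do anything unlikely.

**Lemma 3.** *For each pair of vertices $(u,x)$, let $R(u,x)\subseteq V$ satisfy $\tau_\lambda(x,R(u,x))\le r$. Then*
$$\mathbb P_\lambda\big(v\leftrightarrow S,\ m\le L,\ \exists i:\ D_i\cap R(u_i,x_i)\ne\emptyset\big)\ \le\ (L+1)^2\,r\,\tau_\lambda(v,S).$$

*Proof.* Fix $i,j\ge0$ with $i+j\le L$. On the event $\{v\leftrightarrow S,\ m\ge i+j\}$, record:

- the head $H=D_0\cup\dots\cup D_{i-1}$ and the edge $e_i$, with $H=\emptyset$ if $i=0$;
- the edge $e_{m-j+1}$ and the set $T$ of all vertices connected to $S$ after it is closed, with $T=\emptyset$ if $j=0$;
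- the states of all edges touching $H\cup T$.

Put $G'=G-(H\cup T)$ and $u=u_i$. If $j\ge1$, put $x=x_{m-j}$ and $\mathcal E=\{u\leftrightarrow x\text{ in }G'\}$. If $j=0$, put $x=u$ and $\mathcal E=\{u\leftrightarrow S\text{ in }G'\}$.

The only open edges leaving $H$ and $T$ are the recorded pivotal edges, and $G'$ contains no seed when $j\ge1$. The recorded states also determine the pivotal edges inside $H$ and $T$. Hence a configuration yields a given record exactly when it agrees with the recorded states and $\mathcal E$ occurs. Given the record, the configuration on $G'$ is therefore percolation conditioned on $\mathcal E$.

Suppose that $m=i+j$ and that $D_i$ meets $R=R(u,x)$. Then $\mathcal E$ is witnessed by two edge-disjoint paths, each with $x$ as an endpoint. Take a shortest open path from $R$ to their union, and continue to $x$ along a path that it hits. The other path still witnesses $\mathcal E$. So $\mathcal E$ and $\{x\leftrightarrow R\}$ occur disjointly in $G'$. By the BK inequality, this has conditional probability at most $r$. Summing over the records and over $(i,j)$ proves the lemma. □

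**Hubs for unlikely connections.** We now define an intensity of hubs that does not depend on the user. For a vertex set $T$ with $y\in T$ and $x\notin T$, let

- $q(y,T)$ be the probability that $C(y)=T$ and that $y\leftrightarrow S$ with fewer than $L$ pivotal edges;
- $J(x,T)$ be the probability that, in two independent percolations on $G-T$, some vertex is connected to $x$ in the first and to $S\setminus T$ in the second.

Summing over the edges oriented out of $x$, put
$$\nu_\lambda(x)=\sum_{e=(x,y)}\ \sum_{T\ni y,\ T\not\ni x}\bar p_e\,q(y,T)\,J(x,T).$$
Let $\kappa(\lambda)$ be the expected number of clusters that meet $S$. The total intensity is bounded by the speed at which these clusters merge.

**Lemma 4.** $\sum_x\nu_\lambda(x)\le8(L+1)\,|\kappa'(\lambda)|$.

*Proof.* For an oriented edge $f$, let $\mathcal M_f$ be the event that its endpoints lie in distinct clusters that both meet $S$. By Russo's formula and (2),
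$$\Lambda:=\sum_f\bar p_f\,\mathbb P_\lambda(\mathcal M_f)\le8|\kappa'(\lambda)|.$$

To bound $J(x,T)$, condition on the cluster $K$ of $x$ in the first percolation. If $K$ avoids $S$, a path from $K$ to $S$ in the second percolation leaves $K$ for the last time through some edge $f=(x',y')$. Away from $K$, the two percolations have the same conditional law. Thus
$$J(x,T)\le\mathbb P_{G-T}(x\leftrightarrow S)+\sum_{f=(x',y')}p_f\,\mathbb P_{G-T}(x\leftrightarrow x',\ x\not\leftrightarrow S,\ y'\leftrightarrow S).$$

By exploration of $C(y)$, the first term contributes at most $\Lambda$ to $\sum_x\nu_\lambda(x)$. The second contributes at most $\sum_fp_f\sum_e\bar p_e\,\mathbb P_\lambda(\mathcal E_{e,f})$. Here, for $e=(x,y)$, the event $\mathcal E_{e,f}$ says that $y\leftrightarrow S$ with fewer than $L$ pivotal edges, and that
$$x\leftrightarrow x',\qquad x\not\leftrightarrow S,\qquad y'\leftrightarrow S,\qquad y'\not\leftrightarrow y.$$

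On this event $e$ is closed, and opening it multiplies the probability by $\bar p_e$. The resulting configuration lies in $\mathcal M_f$, and $e$ is one of the last $L$ pivotal edges for $x'\leftrightarrow S$, oriented towards $S$. Hence the inner sum is at most $L\,\mathbb P_\lambda(\mathcal M_f)$. The total is at most $(L+1)\Lambda$. □

We can now use two independent pieces. Put $h=\tau_\lambda(v,S)$ and
$$r=\frac1{8(L+1)^2},\qquad \mathcal A_x=\{\tau_\lambda(x,C(v))\ge r\},\qquad a(x)=\mathbb P_\lambda(\mathcal A_x).$$
The event $\mathcal A_x$ is increasing. Call $x$ *popular* if $a(x)\ge h/(8(L+1))$.

**Lemma 5.** *Suppose that $h>0$ and $\frac d{d\lambda}\ln\tau_\lambda(v,S)\le L/32$. Then at least one of the following holds:*

*(i) some popular vertex $u$ has $\tau_\lambda(u,S)\ge r$;*

*(ii) $\sum_{x\text{ popular}}\nu_\lambda(x)\,a(x)^2\ge h^2/2$.*

*Proof.* Draw $\omega_1,\omega_2$ independently from $\mathbb P_\lambda$. With probability $h^2$, we have $v\leftrightarrow S$ in both. On this event, take the blocks $D_0,\dots,D_m$ of $\omega_1$. Also take a simple $\omega_2$-open path $\gamma$ from $v$ to $S$, chosen as a function of $\omega_2$. For each $x$, let $R(x)$ be the vertex set of the longest initial segment of $\gamma$, possibly empty, such that $\tau_\lambda(x,R(x))<r$.

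We discard four parts of this event, each of probability at most $h^2/8$.

1. *$m>L$.* Russo's formula and (2) give $\mathbb E_\lambda[m\,\mathbf 1_{v\leftrightarrow S}]\le4\frac d{d\lambda}\tau_\lambda(v,S)\le Lh/8$. Apply Markov's inequality.
2. *$m\le L$, and some $D_i$ meets $R(x_i)$.* Apply Lemma 3, conditionally on $\omega_2$.
3. *$m\le L$, and either $\tau_\lambda(u_m,S)<r$ or $\tau_\lambda(x_i,u_i)<r$ for some $i$.* Apply Lemma 3 with $R(u,x)=\{u\}$ if $\tau_\lambda(x,u)<r$, with $R(u,u)=S$ if $\tau_\lambda(u,S)<r$, and with $R(u,x)=\emptyset$ otherwise.
4. *$m\le L$, and $\omega_2\in\mathcal A_{x_i}$ for some unpopular $x_i$.* Take a union bound over $i$, conditionally on $\omega_1$.

Probability at least $h^2/2$ remains. For a remaining outcome, let $i$ be the largest index such that $\gamma$ meets $D_i$. It exists because $v\in D_0$. Put $x=x_i$ and choose $o\in\gamma\cap D_i$. Since $o\notin R(x)$, the segment of $\gamma$ from $v$ to $o$ witnesses $\mathcal A_x$ in $\omega_2$. Hence $x$ is popular. If $i=m$, then $x=u_m$ satisfies (i).

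Suppose that (i) fails, so that $i<m$ for every remaining outcome. Put $e=e_{i+1}=(x,y)$ and $T=D_{i+1}\cup\dots\cup D_m$. The edge $e$ is open in $\omega_1$. After it is closed, $T$ is the cluster of $y$, and $y\leftrightarrow S$ with fewer than $L$ pivotal edges. For given $e$ and $T$, this has probability $\bar p_e\,q(y,T)$ and depends only on the edges of $\omega_1$ that touch $T$.

The path $\gamma$ avoids $T$. So three increasing events occur disjointly in the two percolations on $G-T$:

- $\mathcal A_x$ in $\omega_1$, witnessed by a path from $v$ to $u_i$ that uses no edge of $D_i$;
- $\mathcal A_x$ in $\omega_2$, witnessed by $\gamma$ up to $o$;
- the event defining $J(x,T)$, witnessed by an $\omega_1$-path from $x$ to $o$ inside $D_i$ and by the rest of $\gamma$.

By the BK inequality, this has probability at most $a(x)^2J(x,T)$. Summing over popular $x$, over $e$ and over $T$ gives (ii). □

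We next combine the two kinds of hubs over an interval of viralities. A maximum over the empty set is taken to be zero.

**Lemma 6.** *Let $1\le\lambda_0<\lambda_0+2\delta\le2$. There is a random set $Z$ with $\mathbb E|Z|\le|S|$ such that every $v$ with $0<\tau_{\lambda_0+\delta}(v,S)\le2^{19}\tau_{\lambda_0}(v,S)$ satisfies*
$$\mathbb E\Big[\max_{z\in Z}\tau_{\lambda_0+2\delta}(v,z)^2\Big]\ \ge\ \Omega(\delta^{36})\,\tau_{\lambda_0}(v,S)^2.$$

*Proof.* Take $L=\lceil1000/\delta\rceil$, so that $r=\Theta(\delta^2)$. Let $N$ be given by Lemma 2, with $\lambda_0+\delta$ in place of $\lambda_0$. Choose $\lambda$ uniformly from $[\lambda_0,\lambda_0+\delta]$, and sample each vertex $x$ independently with probability $1-\exp(-\nu_\lambda(x))$. Let $Z_0$ consist of $N$ and the sampled vertices. The function $\kappa$ is nonincreasing with values in $[0,|S|]$, so Lemma 4 gives
$$\mathbb E|Z_0|\le|N|+8(L+1)|S|/\delta=O(\delta^{-20})\,|S|.$$

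Fix $v$ as in the statement. The derivative of $\ln\tau_\lambda(v,S)$ is nonnegative and integrates to less than $14$ over the interval. So Lemma 5 applies with probability at least $1/2$ over $\lambda$. Fix such a $\lambda$, and write $\tau'=\tau_{\lambda_0+2\delta}$. Lemma 1 gives
$$\tau'(v,x)\ge\tfrac12\delta r\,a(x)=\Omega(\delta^3)\,a(x),$$
and popular vertices have $a(x)=\Omega(\delta h)$.

In case (i), some $z\in N$ has $\tau'(u,z)\ge r^2/2$. By the Harris inequality, $\tau'(v,z)=\Omega(\delta^8h)$.

In case (ii), let $\mu$ be the total intensity of the popular vertices. If $\mu\ge1$, a popular vertex $x$ is sampled with probability at least $1-1/e$, and it has $\tau'(v,x)=\Omega(\delta^4h)$. If $\mu<1$, each popular $x$ is the only popular vertex sampled with probability at least $\nu_\lambda(x)/e$. Then the expected maximum of $a(z)^2$ over $Z_0$ is at least $h^2/(2e)$.

In all cases, the expected maximum of $\tau'(v,z)^2$ over $Z_0$ is $\Omega(\delta^{16}h^2)$, and $h\ge\tau_{\lambda_0}(v,S)$. Let $Z=Z_0$ with a suitable probability $\Theta(\delta^{20})$, and let $Z=\emptyset$ otherwise. □

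Users whose connection probability grows faster than Lemma 6 allows gain enough to pay for a shorter interval. This leads to our main result.

**Theorem 1** (Hub theorem). *There is an absolute constant $c_0\in(0,1]$ with the following property. For every undirected network, every $S\subseteq V$ and every $\eta\in(0,1]$, there is a random set $Z\subseteq V$ with $\mathbb E|Z|\le|S|$ such that, for all $v\in V$ and all $t\ge2$,*
$$\mathbb E\Big[\max_{z\in Z}\tau_{1+\eta}(v,z)^t\Big]\ \ge\ \big(c_0\,\eta^{18}\,\tau_1(v,S)\big)^t.$$

*Proof.* By Jensen's inequality, it suffices to treat $t=2$. For $j\ge0$, put $\lambda_j=1+\eta(1-2^{-j})$ and $\delta_j=\eta2^{-j-1}$. Then $\lambda_j+\delta_j=\lambda_{j+1}$ and $\lambda_j+2\delta_j=1+\eta$. With probability $2^{-j-1}$, draw $Z$ from Lemma 6 for $(\lambda_j,\delta_j)$.

Let $\tau_1(v,S)>0$. Since probabilities are at most $1$, there is a first $j$ with $\tau_{\lambda_{j+1}}(v,S)\le2^{19}\tau_{\lambda_j}(v,S)$. For this $j$ we have $\tau_{\lambda_j}(v,S)\ge2^{19j}\tau_1(v,S)$. The expectation is therefore at least
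$$2^{-j-1}\cdot\Omega(\eta^{36}2^{-36j})\cdot2^{38j}\,\tau_1(v,S)^2\ \ge\ \Omega(\eta^{36})\,\tau_1(v,S)^2.\qquad\square$$

**Example 2.** *The exponent two cannot be lowered. In Example 1, let $S$ be the set of sources. Counting paths gives $\tau_2(v,z)=O(s^{-2})$ for every non-source $v$ and every $z\ne v$. If $\mathbb E|Z|\le s$, some non-source $v$ belongs to $Z$ with probability at most $s^{-2}$. For this user, the left side in Theorem 1 is $O(s^{-2}+s^{-2t})$, whereas $\tau_1(v,S)^t=\Theta(s^{-t})$. So the inequality fails, with any constant, for every $0<t<2$.*

### B. Hardness and Approximability

Theorem 1 concerns an undirected network and one topic. It places hubs anywhere, and it uses slack in the virality. We now show that each of these conditions is needed for a constant-factor algorithm.

The *Small-Set Expansion Hypothesis* (SSEH) [17] concerns a regular graph with vertex set $U$ and normalized adjacency matrix $A$. It states that for every $\varepsilon>0$ there is a $\delta>0$ such that, with $s=\delta|U|$, it is NP-hard to distinguish two cases:

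- YES: some set $X$ of size $s$ has $\langle\mathbf 1_X,A\mathbf 1_X\rangle\ge(1-\varepsilon)s$.
- NO: every set $X$ of size $s$ has $\langle\mathbf 1_X,A\mathbf 1_X\rangle\le\varepsilon s$.

As in the hardness of sparse principal component analysis [8], we pass to a quadratic objective.

**Lemma 7.** *Let $\varepsilon\le1/2$ and $s\ge2$. In the YES case, the set $X$ has $\|A\mathbf 1_X\|_2^2\ge s/4$. In the NO case, all sets $X,X'$ of size at most $2s$ have $\langle\mathbf 1_{X'},A\mathbf 1_X\rangle=O(\varepsilon s)$ and $\|A\mathbf 1_X\|_2^2=O(\varepsilon s)$.*

*Proof.* The first claim follows from the Cauchy–Schwarz inequality. For the second, split $X$ and $X'$ into $O(1)$ parts of size at most $s/2$. Any two parts lie in a common set of size $s$, which gives the bound. In particular, the $s$ largest entries of $A\mathbf 1_X$ sum to $O(\varepsilon s)$, so each other entry is $O(\varepsilon)$. All entries lie in $[0,1]$ and sum to at most $2s$. The last claim follows. □

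**Theorem 2.** *Assume SSEH. Let $\ell=2$, and let a user adopt exactly when she receives both pieces. Fix $c,\eta\in(0,1)$. Given an instance and a number $W$, it is NP-hard to distinguish $OPT_{1-\eta}\ge W$ from $OPT_1\le cW$ in each of these settings:*

*(a) undirected networks with two topics;*

*(b) directed networks with one topic;*

*(c) undirected networks with one topic and a prescribed promoter pool.*

*Moreover, (d) on undirected networks with one topic and all users eligible, it is NP-hard to distinguish $OPT_1\ge W$ from $OPT_1\le cW$.*

*Proof.* Put $k=2s$ and $Q=|U|^3$. A *group* is a set of $Q$ users connected by edges that both pieces cross with probability $1$.

(a) Create users $u^1,u^2$ for each $u\in U$, and a group for each ordered adjacent pair $(u,v)$. Join this group to $u^1$ by an edge that piece 1 always crosses and piece 2 never crosses. Join it to $v^2$ with the roles of the pieces exchanged. Virality has no effect. Let $X$ and $X'$ index the users $u^1$ reached by piece 1 and the users $v^2$ reached by piece 2. Exactly the pairs with $|X|+|X'|\le2s$ are attainable. The utility is $Q\Delta\langle\mathbf 1_X,A\mathbf 1_{X'}\rangle+O(|U|)$, where $\Delta$ is the degree of the graph.

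(b) Create a source for each $u\in U$ and a group for each $v\in U$. Add an arc of probability $A_{uv}/2$ from source $u$ to each of $Q$ separate sinks that take the place of group $v$. If $X$ is the set of seeded sources, an unseeded sink of $v$ is reached with probability at least $(1-\eta)(A\mathbf 1_X)_v/4$ at virality $1-\eta$, and at most $(A\mathbf 1_X)_v$ at virality $1$.

(c) Create a source for each $u\in U$ and a group for each $v\in U$, and make only the sources eligible. Join source $u$ to group $v$ by one undirected edge of probability $A_{uv}/2$. The lower bound of (b) still holds. By counting paths, group $v$ is reached with probability at most $\sum_{j\ge1}((A/2)^j\mathbf 1_X)_v$. This vector has norm at most $\|A\mathbf 1_X\|_2$.

In (b) and (c), give both pieces to $X$ in the YES case. In the NO case, let $X$ contain all seeded sources. Lemma 7 shows that in (a), (b) and (c) the NO value is at most $O(\varepsilon/(1-\eta)^2)$ times the YES value, once $|U|$ is large. Taking $\varepsilon$ small proves these parts. Part (d) simulates the ineligible groups of (c) by barely supercritical random graphs, and is proved in the appendix. □

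The theorem also covers logistic curves whose parameters are part of the input. With $\alpha=3\ln n$ and $\beta=2\ln n$, every utility changes by at most $1$.

## V. Approximation Algorithms

We return to undirected networks with all users eligible, and allow $d$ distinct topic vectors. We define a coverage function that bounds the adoption utility from below (Section V-A). We show that maximizing it greedily competes with the damped optimum (Section V-B). We then remove the damping by smoothing (Section V-C).

### A. Bundled Coverage

Let $R_v^j$ be the reverse-reachable set [7] of user $v$ for piece $j$, at virality $1$. On an undirected network, it is the cluster of $v$. The tuple $(R_v^1,\dots,R_v^\ell)$ for a uniformly random $v$ is the multi-reverse-reachable (MRR) set of [15]. We intersect the sets that belong to one topic.

Take a set $P$ of pieces with $1\le|P|\le k$, and partition it by topic vector into classes $P_1,\dots,P_g$, where $g\le d$. Put
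$$b_i(v,Z)=\mathbb P\Big(Z\cap\bigcap_{j\in P_i}R_v^j\ne\emptyset\Big).$$

**Definition 2.** *For $P$ and promoters $z_2,\dots,z_g$, the* bundled coverage *of $Z\subseteq V$ is*
$$B(Z)=\sum_{v\in V}b_1(v,Z)\prod_{i=2}^gb_i(v,\{z_i\}).$$
*The associated plan gives all pieces of $P_1$ to every member of $Z$, and all pieces of $P_i$ to $z_i$. We write $B^*$ for the maximum of $\varphi(|P|)B(Z)$ over all $P$, all $z_2,\dots,z_g$ and all $Z$ with $|Z|\le k_P:=\lfloor k/|P|\rfloor$.*

If $|Z|\le k_P$, the associated plan respects the budget, and its utility is at least $\varphi(|P|)B(Z)$. Since pieces are independent, $B(Z)/n$ is the probability that a random MRR set has a member of $Z$ in all its sets of class $P_1$, and has $z_i$ in all its sets of class $P_i$. Thus $B$ is a coverage function. So is its empirical estimate $\hat B$ from $\theta$ MRR sets.

### B. Greedy Bundling

Algorithm 1 maximizes $\hat B$ greedily. For one topic, only $|P|$ matters and the inner loop disappears, so the algorithm amounts to at most $\ell$ runs of greedy maximum coverage.

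**Algorithm 1** GreedyBundle

1. Generate $\theta=\Theta(n^2(k+\ell)\log n)$ MRR sets.
2. **for** each set $P$ of pieces with $1\le|P|\le k$ **do**
3. &emsp;**for** each $(z_2,\dots,z_g)\in V^{g-1}$ **do**
4. &emsp;&emsp;Select a set $Z$ of at most $k_P$ promoters greedily for $\hat B$.
5. &emsp;&emsp;Record the associated plan with score $\varphi(|P|)\hat B(Z)$.
6. **return** the recorded plan with the highest score.

Bundled coverage ignores all synergy between promoters of the same topic. The hub theorem bounds the resulting loss.

**Lemma 8.** *For every $\eta\in(0,1)$,*
$$OPT_{1-\eta}\le3\ell\,2^\ell\,(c_0\eta^{18})^{-\ell}\,k^{d-1}B^*.$$

*Proof.* Let $S$ be the set of promoters in an optimal plan at virality $1-\eta$, so $|S|\le k$. A user receives at most $k$ pieces. By a union bound over the set of pieces received, some $P$ with $1\le|P|\le k$ satisfies
$$OPT_{1-\eta}\le2^\ell\varphi(|P|)\sum_v\prod_{i=1}^gh_i(v)^{|P_i|},$$
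where $h_i(v)=\tau_{1-\eta}(v,S)$ for the topic of class $P_i$.

For each class there is a random set $Z_i$ with $\mathbb E|Z_i|\le k$ such that, for all $v$,
$$h_i(v)^{|P_i|}\le(c_0\eta^{18})^{-|P_i|}\,\mathbb E\,b_i(v,Z_i).$$
If $|P_i|=1$, take $Z_i=S$. Otherwise, apply Theorem 1 to the damped network. Here we use $(1-\eta)(1+\eta)\le1$ and $b_i(v,Z)\ge\max_{z\in Z}\tau_1(v,z)^{|P_i|}$.

For $i\ge2$, a union bound gives $\mathbb E\,b_i(v,Z_i)\le\sum_z\mathbb P(z\in Z_i)\,b_i(v,\{z\})$, and these weights sum to at most $k$. By averaging, some choice of $z_2,\dots,z_g$ satisfies
$$OPT_{1-\eta}\le2^\ell(c_0\eta^{18})^{-\ell}k^{g-1}\,\varphi(|P|)\,\mathbb E\,B(Z_1).$$
Split $Z_1$ into at most $|Z_1|/k_P+1$ sets of size at most $k_P$. Since $B$ is subadditive, $\varphi(|P|)\,\mathbb E\,B(Z_1)\le(k/k_P+1)B^*\le3\ell B^*$. □

**Theorem 3.** *There is an absolute constant $c_1>0$ with the following property. Consider an undirected network with all users eligible, $\ell$ pieces with $d$ distinct topic vectors, and any adoption curve. Algorithm 1 runs in time $2^\ell n^{d-1}$ times a polynomial in the input size. With probability at least $1-1/n$, its plan $\bar{\mathcal S}$ satisfies*
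$$\sigma_1(\bar{\mathcal S})\ \ge\ (c_1\eta^{18})^\ell\,k^{1-d}\,OPT_{1-\eta}\qquad\text{for all }\eta\in(0,1).$$

*Proof.* We may assume that $k\le n\ell$ and $B^*>0$. The running time is then immediate. There are at most $2^\ell n^\ell(n+1)^k$ choices of $(P,z_2,\dots,z_g,Z)$. By Hoeffding's inequality, with probability at least $1-1/n$, all of them satisfy $|\hat B(Z)-B(Z)|\le0.1$.

For each $P$, the best value of $B(Z)$ over all choices is at least $1$, since all pieces of $P$ can be given to one user. Greedy selection is a $(1-1/e)$-approximation for $\hat B$ [16]. So the best estimate recorded for $P$ is at least $0.9(1-1/e)>0.56$ times this best value.

It follows that the winning score is at least $0.56B^*$ and that the winner has $\hat B(Z)\ge0.56$. Hence $B(Z)\ge0.8\hat B(Z)$ for the winner, and $\sigma_1(\bar{\mathcal S})\ge0.44B^*$. Apply Lemma 8. □

The algorithm does not need to know $\eta$. For one topic and fixed $\ell$, it is a constant-factor approximation in the ordinary sense on every instance whose optimum falls by at most a constant factor under some fixed damping.

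### C. Smoothed Virality

The optimum cannot fall sharply at most viralities, because its total range is only a factor of $n$. We exploit this in the manner of loose competitiveness for caching [21].

**Theorem 4.** *In the setting of Theorem 3, let $n\ge3$, $\zeta\in(0,1/2]$ and $\gamma\in(0,1)$. Choose $\lambda$ uniformly from $[1-\zeta,1]$, and run Algorithm 1 on the network with virality $\lambda$. With probability at least $1-\gamma-1/n$,*
$$\sigma_\lambda(\bar{\mathcal S})\ \ge\ \frac{c_1^\ell}{e}\Big(\frac{\gamma\zeta}{\ln n}\Big)^{18\ell}k^{1-d}\;OPT_\lambda.$$

*Proof.* Put $t=\min(k,\ell)$ and $\eta=\gamma\zeta/\ln n$. We may assume that $\varphi(t)>0$. The value $OPT_\lambda$ is nondecreasing in $\lambda$ and lies in $[\varphi(t),n\varphi(t)]$. Hence
$$\int_{1-\zeta}^1\ln\frac{OPT_\lambda}{OPT_{\lambda-\eta}}\,d\lambda\ \le\ \eta\ln n=\gamma\zeta.$$
By Markov's inequality, with probability at least $1-\gamma$ we have $OPT_{(1-\eta)\lambda}\ge OPT_{\lambda-\eta}\ge OPT_\lambda/e$. Apply Theorem 3 to the network with virality $\lambda$. □

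Here the algorithm and the optimum face the same network and the same budget. The graph, the relative edge rates and the adoption curve remain adversarial.

## VI. Conclusion & Future Work

We proved that, on every undirected network and with a little slack in virality, repeated exposure to a seed set can be traced to single hubs. For a fixed number of pieces on one topic, with all users eligible, this reduces $\mathcal{OIPA}$ with any adoption curve to maximum coverage. The loss is a constant against a damped optimum, and is polylogarithmic at most viralities.

Several questions remain. Our exponent of $\eta$ is large, and we do not know its true value. Our ratio decays exponentially with $\ell$. For several topics, we ruled out a constant factor under SSEH, but did not show that $k^{1-d}$ is optimal. It would also be interesting to treat pieces that share a topic but differ widely in virality, and pieces whose cascades are partly correlated.

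## VII. Appendix

**Proof of Theorem 2(d).** Let $\varepsilon$ be small and rational, and put $k=2s$ and $Q=|U|^3$. For fixed $\rho>1$, the random graph $G(Q,\rho/Q)$ has, with probability tending to $1$, one component of size $(\vartheta+o(1))Q$ and all others of size $O(\log Q)$. The fraction $\vartheta>0$ is continuous in $\rho$ and tends to $0$ as $\rho\downarrow1$ [11]. Choose a rational $\rho$ with $\vartheta\in[\varepsilon/2,\varepsilon]$.

Create a source for each $u\in U$. For each $v\in U$, create a clique $K_v$ of $Q$ users with edge probability $\rho/Q$. Join source $u$ to every member of $K_v$ with probability $A_{uv}/(4\varepsilon Q)$. For large $|U|$, connections *inside* a clique satisfy three bounds.

1. A given member lies in a cluster of size at least $\varepsilon Q/3$ with probability at least $\varepsilon/4$.
2. The expected cluster size of a given member is at most $2\varepsilon^2Q$.
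3. If $K_v$ contains $n_v\le2s$ seeds, then a uniformly random member reaches one of them with probability at most $3\varepsilon f_v$, where $f_v=\min(1,\varepsilon n_v)$. The same holds for any given unseeded member.

The first two bounds follow from the component sizes. For the third, an unseeded member reaches a seed with probability at most $2\varepsilon^2n_v$, by a union bound. Distinguishing whether its cluster has more than $\sqrt Q$ members also bounds this probability by $\vartheta+o(1)+n_v\sqrt Q/(Q-1)\le2\varepsilon$. The seeded members add $n_v/Q\le\varepsilon f_v$ to the average.

In the YES case, give both pieces to the sources in $X$. By the first bound, a member of $K_v$ receives each piece with probability $\Omega(\varepsilon)(A\mathbf 1_X)_v$. Lemma 7 gives $OPT_1=\Omega(\varepsilon^2Qs)$.

In the NO case, let $S$ contain all promoters of a plan, and let $X$ be the set of sources in $S$. Then $\|f\|_2^2\le\sum_vf_v\le2\varepsilon s$. Take an unseeded $y\in K_v$, and cut a simple open path from $y$ to $S$ at the sources that it visits. By the second and third bounds, the resulting segments have the following probabilities.

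- A segment from $y$ through $K_v$ to source $u$ exists with probability at most $\varepsilon A_{uv}/2$.
- A segment between sources $u,u'$ through one clique exists with probability at most $(A^2)_{uu'}/8$.
- A segment from source $u$ through one clique to a seed in that clique exists with probability at most $(Af)_u$.

The BK inequality now gives
$$\tau_1(y,S)\ \le\ 3\varepsilon f_v+\frac\varepsilon2\Big(A\sum_{j\ge0}(A^2/8)^j(\mathbf 1_X+Af)\Big)_v.$$
Since $A$ has operator norm $1$, the vector on the right has norm $O(\varepsilon)(\|f\|_2+\|A\mathbf 1_X\|_2)$. By Lemma 7, its squared norm is $O(\varepsilon^3s)$. A user $y$ adopts with probability at most $\tau_1(y,S)^2$, and the sources and seeds contribute only $O(|U|)$. Thus $OPT_1=O(\varepsilon^3Qs)$. The ratio between the two cases is $O(\varepsilon)$, which proves the claim. □
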